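# How Many Levels Does Navigation Need? Sharp Depth Bounds for Linearized Collision Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-level physics-based control, each simulation step linearizes the collision constraints at the previous positions. If $K$ is too small, no control reaches the goals; we ask how large $K$ must be. We consider $N$ disc robots parked on a square grid in a room $R$ times wider than the grid. Without walls, four levels suffice for every task. With walls, the worst task needs $\Theta(1+\log N/\log R)$ levels. Two rigid tasks behave differently. Turning the formation by $180^\circ$ takes four levels, whereas mirroring it takes $\Theta(1+\log\log N/\log R)$. More generally, mirroring to relative accuracy $\epsilon$ takes $\Theta(1+\log\log(1/\epsilon)/\log R)$ levels. These trade-offs hold for $R$ above an absolute constant, and the orders $\log N$ and $\log\log N$ hold for every fixed $R>1$. The lower bounds concern all feasible trajectories, so they apply to every optimizer.

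## 1 Introduction

Pan (2026) formulates multi-robot navigation as a $K$-level optimization problem and solves a smoothed version with a first-order method, PSK. Each level moves all robots at once, subject to distance constraints linearized at the preceding level. The depth $K$ is an input, and the constant in the convergence bound can grow exponentially with it. A small $K$ is therefore desirable.

A small $K$ may also make the task infeasible. Pan observes this with a multi-start search in a corridor and a zigzag channel, but gives no bound on the required depth. The model has no speed limit, so distance alone gives no bound either. We ask:

> *How many levels does a team of robots need to reach its goals, and how does this number depend on the free space?*

We determine the answer up to constant factors for a square room.

- **A sharp trade-off between depth and space.** Four levels always suffice in the open plane. In a room, the worst case is $\Theta(1+\log N/\log R)$. Below this order, an explicit task leaves the average robot a constant fraction of the formation's width from its goal (Sections 4.1 and 4.2).
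- **A doubly logarithmic cost for mirroring.** A reflection preserves all distances, yet its depth is unbounded. We prove matching bounds of order $1+\log\log N/\log R$ (Section 4.3).
- **Rooms with little free space.** The orders $\log N$ and $\log\log N$ persist when the room exceeds the formation by any fixed percentage (Section 4.4).

## 2 Related Work

**Multi-robot reconfiguration.** Demaine et al. (2019) minimize the duration of parallel motions under a speed limit. Halperin et al. (2020) study the space needed to translate discs one at a time. Neither model counts linearizations. Turpin et al. (2014) route unlabeled robots using the monotonicity of least-squares assignments, and we use that observation to move a formation onto a grid.

**Routing.** The closest result we know is by Constantinides et al. (2024). They prove that permuting an array of $N$ atoms takes $\Theta(\log N)$ order-preserving moves with selective transfers. Their lower bound counts the finitely many possible moves. Our steps form a continuum, and our bounds concern explicit tasks. Our worst-case construction uses the perfect shuffle (Stone, 1971) and rearrangeable networks (Beneš, 1965). The mirror construction uses three-shear rotations (Paeth, 1986). It also borrows occupied registers and restores them, as in Ben-Or and Cleve (1992) and Buhrman et al. (2014).

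**Monotone maps and mixing.** Minty (1962) identified monotone relations with Lipschitz graphs; see also Alberti and Ambrosio (1999). Our logarithmic lower bound adapts the idea of Crippa and De Lellis (2008), who average logarithmic stretch to study the mixing problem of Bressan (2003). The mirror lower bound adds the quantitative differentiation theorem of Dorronsoro (1985). Goldstein and Hajłasz (2017) build orientation-preserving homeomorphisms that act as reflections on large sets by exchanging cubes scale by scale. Treating one scale at a time would cost us $\log N$ levels, so we treat almost all scales together. To our knowledge, no bounds on the depth in terms of team size were known for linearized navigation.

## 3 Problem Statement

We use the constraints of Pan (2026, Section 3.1), with the robot diameter as the unit of length. A *configuration* is $p=(p_1,\dots,p_N)\in(\mathbb R^2)^N$. For a pair $r\ne r'$, write $\Delta p:=p_{r'}-p_r$. The configuration is *collision-free* if $|\Delta p|\ge1$ for all pairs. Its *width* is $\max\|\Delta p\|_\infty$.

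**Constraints.** A step $p\to y$ from a collision-free $p$ is *feasible* if

$$\langle\Delta p,\Delta y\rangle\ \ge\ |\Delta p|\qquad\text{for every pair.}\tag{1}$$

Then $y$ is collision-free too. The *room of side $D$* has the four edges of $[-1,D+1]^2$ as segment obstacles. Their linearized constraints say exactly that every $y_r$ lies in $[0,D]^2$.

**Depth.** A *chain* is a sequence of feasible steps $y_0\to\dots\to y_K$ with $K\ge1$. The *depth* $\operatorname{dep}_D(p,q)$ is the least length of a chain from $p$ to $q$ in the room. Translating any one configuration preserves (1), so it is enough to require that every $y_i$ have width at most $D$. Deleting robots also preserves (1).

**Tasks.** Let $[n]:=\{0,\dots,n-1\}$. The *grid* has one robot at each $(a,b)\in[n]^2$, so $N=n^2$. We take $D=Rn$ and consider three goals:

$$\begin{aligned}
&\text{half-turn:}&&(a,b)\mapsto(n-1-a,\ n-1-b),\\
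&\text{mirror:}&&(a,b)\mapsto(n-1-a,\ b),\\
&\text{unshuffle ($n$ even):}&&(a,b)\mapsto\bigl(\lfloor a/2\rfloor+\tfrac n2(a\bmod2),\ b\bigr).
\end{aligned}$$

Throughout, $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 The Depth of a Navigation Task

### 4.1 The open plane

**Proposition 1 (Four levels).** *Without walls, any two collision-free configurations are joined by a chain of four steps. For $n\ge2$ and $R\ge3$, the half-turn has depth exactly four.*

**Sketch of proof.** Project the robots onto a generic line. Spread them in the perpendicular direction according to their goals, move to an enlarged copy of the goal, and shrink it (Appendix A.3).

### 4.2 The worst task in a room

**Theorem 2 (Depth versus space, informal).** *For $R$ above an absolute constant, the largest depth between configurations of width at most $n$ is $\Theta(1+\log n/\log R)$. The unshuffle attains this order.*

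This cost comes from the linearization. With exact collision checking, three simultaneous straight-line motions perform the unshuffle for $R=2$: lift the odd columns by $n$, move all columns horizontally, and lower the odd ones.

**Sketch of proof.** Write the coordinates in a base $B$ that is a small power of $R$. A constant number of levels can shift all digits cyclically or rewrite the last one. These moves simulate a Beneš network (Appendix A).

For the lower bound, (1) makes each step a monotone map. Such a map uses area whenever it separates nearby robots. Hence the logarithm of the stretch around a robot grows on average by $O(\log R)$ per level (Appendix B).

### 4.3 Can a formation be mirrored quickly?

The mirror stretches no pair, so the preceding argument gives no lower bound for it.

**Theorem 3 (Mirror, informal).** *For $R$ above an absolute constant and $1/n\le\epsilon\le1/4$, bringing every robot within $\epsilon n$ of its mirror goal takes*

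$$\Theta\Bigl(1+\frac{\log\log(1/\epsilon)}{\log R}\Bigr)$$

*levels. Reaching the goals exactly takes $\Theta(1+\log\log n/\log R)$.*

Thus bounded depth needs a room polynomially wider than the formation for the unshuffle, but only polylogarithmically wider for the mirror.

**Sketch of proof.** Around a typical robot, all $K$ steps are nearly linear at all but $R^{O(K)}$ dyadic scales. At such a scale, the chain preserves orientation. The mirror reverses orientation at about $\log(1/\epsilon)$ scales, so $\log(1/\epsilon)\le R^{O(K)}$ (Appendix B).

For the upper bound, we complement the digits of $a$ in parallel. A constant number of nonlinear shears treats almost all digits. Their average slope is polynomial in the number of digits, and a shear of average slope $V$ costs $O(1+\log V/\log R)$ levels. The main difficulty is to cancel the carries between digits (Appendix A).

### 4.4 Rooms with little free space

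**Corollary 4 (Tight rooms).** *Fix any $R>1$ and let $n\to\infty$. The largest depth of a permutation of the grid is $\Theta(\log n)$, and the depth of the mirror is $\Theta(\log\log n)$. The constants depend on $R$.*

## 5 Consequences for the Control Models

Every trajectory of Pan's hard-constrained kinematic or dynamic model is a chain. The lower bounds therefore hold for every control set. They also hold for the banded surrogate whenever its states satisfy (1) and stay in the room.

Conversely, every chain is generated by a control, provided the control set is large enough. In the kinematic model, take $y_i$ as the stage-$i$ target. In the dynamic model, take the force whose unconstrained Euler step ends at $y_i$. In both cases the unconstrained minimizer is feasible, so it solves the stage.

For a surrogate with band width $d$, scale the chain by $1+d$ and leave a margin $d$ at the room's boundary. All slacks are then at least $d$, so the band penalties vanish and the surrogate follows the scaled chain.

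## 6 Conclusion

In a room three times wider than a grid of $N$ robots, a half-turn needs four levels, a reflection needs $\Theta(\log\log N)$, and the worst permutation needs $\Theta(\log N)$. The results are asymptotic, and we have not optimized the large constants. The lower bounds use the constraints of all pairs, and the constructions use the absence of a speed limit. Interior obstacles remain open, as does a characterization of the depth of each individual task.

## Appendix A: Constructions

### A.1 What the constructions achieve

There is an absolute constant $R_0\ge2$ for which the following statements hold.

**Theorem 2(i) (Upper bound).** *Let $n\ge2$ and $R\ge R_0$. If $p,q$ are collision-free and have width at most $n$, then $\operatorname{dep}_{Rn}(p,q)\le C(1+\log n/\log R)$.*

**Theorem 3(i) (Upper bound).** *Let $R\ge R_0$ and $1/n\le\epsilon\le1/4$. In the room of side $Rn$, a chain of at most $C(1+\log\log(1/\epsilon)/\log R)$ steps takes every robot of the grid to within $\epsilon n$ of its mirror goal. For $\epsilon=1/n$, it reaches the goals exactly.*

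**Idea of the proof.** We first rearrange a $B\times B$ grid in space polynomial in $B$. Using this at the finest and coarsest scales gives the digit moves. Digit shifts then make steep shears cheap, and shears perform arithmetic on many digits at once.

### A.2 Auxiliary lemmas

Fix an integer $B\ge2$ and put $L:=B^{19}$.

**Lemma 5 (Elementary steps).** *A pair with $|\Delta p|\ge1$ satisfies (1) in each of the following cases.*

*(a) $\Delta y$ is a positive multiple of $\Delta p$ and $|\Delta y|\ge1$.*

*(b) $\Delta p,\Delta y\in\mathbb Z^2$ have the same sign in each coordinate.*

*(c) $|\Delta y-\Delta p|\le|\Delta p|-1$.*

*Proof.* Case (a) is immediate. In case (b), $\langle\Delta p,\Delta y\rangle\ge\|\Delta p\|_1$. In case (c), $\langle\Delta p,\Delta y\rangle\ge|\Delta p|(|\Delta p|-|\Delta y-\Delta p|)$. ∎

A *respacing* applies a strictly increasing integer-valued function to each coordinate of an integer configuration. By (b), a respacing and its inverse are feasible steps.

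**Lemma 6 (Small rearrangements).** *Any collision-free $p,q$ are joined by a chain of four steps. If both lie in $[B]^2$, all positions can have norm at most $L$.*

*Proof.* Choose $\xi\in\mathbb R^2$ so that the numbers $s_r:=\langle\xi,p_r\rangle$ are distinct and the numbers $s'_r:=\langle\xi^\perp,q_r\rangle$ are distinct. Put

$$x^0:=p,\qquad x^1_r:=s_r\xi,\qquad x^2_r:=s_r\xi+\Gamma s'_r\xi^\perp,\qquad x^3:=q.$$

The three products $\langle\Delta x^j,\Delta x^{j+1}\rangle$ equal

$$(\Delta s)^2,\qquad|\xi|^2(\Delta s)^2,\qquad\Delta s\,\langle\xi,\Delta q\rangle+\Gamma(\Delta s')^2.$$

All are positive for large $\Gamma$. Hence $p\to Gx^1\to Gx^2\to Gq\to q$ is a chain for large $G$.

For configurations in $[B]^2$, take $\xi=(B,1)$, $\xi^\perp=(-1,B)$, and $\Gamma=B^4$. Since $|\Delta s|$ and $|\langle\xi,\Delta q\rangle|$ are below $B^2$, the products are positive integers. Also $|x^j_r|\le2B(B^2+B^6)\le B^9$. Thus $G=B^{10}\ge|\Delta x^j|$ suffices. ∎

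**Lemma 7 (Monotone pairs).** *Let $p,q$ be collision-free, of width at most $W\ge1$, with $\langle\Delta p,\Delta q\rangle\ge0$ for all pairs. Then $\operatorname{dep}_{2BW}(p,q)=O(1+\log W/\log B)$.*

*Proof.* Put $x^j:=B^{1-j}p+Bq$. Then $|\Delta x^j|\ge B$ and $\langle\Delta x^j,\Delta q\rangle\ge0$. The step $p\to x^0$ is feasible because $\langle\Delta p,\Delta x^0\rangle\ge B|\Delta p|^2$. Since $x^{j+1}=x^j/B+(B-1)q$,

$$\langle\Delta x^j,\Delta x^{j+1}\rangle\ge|\Delta x^j|^2/B\ge|\Delta x^j|.$$

Once $B^{j-1}\ge2W$, Lemma 5(c) and (a) give $x^j\to Bq\to q$. ∎

For the rest of this subsection, let $n=B^\ell$ with $\ell\ge1$. A map on a subset of $[n]^2$ has *cost $k$* if a chain of $O(k)$ steps and width $B^{O(1)}n$ realizes it. Both implied constants are absolute.

**Lemma 8 (Digit moves).** *Write $(a,b)\in[n]^2$ in base $B$. The following bijections have cost $1$:*

*(a) any bijection that changes only the lowest digit of $a$, possibly depending on all digits;*

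*(b) any fixed permutation of the values of the highest digit of $a$;*

*(c) the shift $\sigma$ and its inverse, where, for $u,v\in[B]$ and $a',b'\in[n/B]$,*

$$\sigma\bigl(Ba'+u,\ \tfrac nBv+b'\bigr):=\bigl(\tfrac nBv+a',\ Bb'+u\bigr).$$

*Proof.* We use Lemma 6 in two ways.

*Fine rearrangement.* Suppose the robots form groups with distinct centers in $7L\,\mathbb Z^2$ and offsets in $[B]^2$. Let each group run its own chain from Lemma 6 around its center. A pair from different groups has $|\Delta p|\ge5L$ and $|\Delta y-\Delta p|\le4L$ at every step, so Lemma 5(c) applies.

*Coarse rearrangement.* Put $H:=12Ln$. Suppose the groups have distinct centers in $H[B]^2$ and offsets in $[n]^2$. Keep the offsets fixed, and let the centers follow a chain from Lemma 6 scaled by $H$. Pairs within a group keep their difference. For another pair, consecutive differences are $H\mathbf c+\mathbf e$ and $H\mathbf c'+\mathbf e$, where $\langle\mathbf c,\mathbf c'\rangle\ge1$, $|\mathbf c|,|\mathbf c'|\le2L$, and $|\mathbf e|\le2n$. Therefore

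$$\langle H\mathbf c+\mathbf e,H\mathbf c'+\mathbf e\rangle\ge H^2-8HLn=4HLn\ge|H\mathbf c+\mathbf e|.$$

For (a), respace $(Ba'+u,b)$ to $7L(a',b)+(u,0)$, rearrange finely, and respace back. For (b), respace $(\frac nBv+a',b)$ to $H(v,0)+(a',b)$, rearrange coarsely, and respace back.

For (c), begin as in (a), but move the offset $(u,0)$ to $(0,u)$. With $b=\frac nBv+b'$, respace to $H(0,v)+(a',Bb'+u)$. Move the center $H(0,v)$ to $H(v,0)$, and respace to the image under $\sigma$. The same operations in reverse order give $\sigma^{-1}$, using Lemma 6 with its endpoints exchanged. ∎

The shift permutes the $2\ell$ digit positions in a single cycle. Digits travel down through $a$ and up through $b$.

**Lemma 9 (Steep shears).** *Let $V=B^t$ with $1\le t\le\ell$, and let $f:[n]\to\mathbb Z$ satisfy $\sum_b|f(b+1)-f(b)|\le n$. The shear $(a,b)\mapsto(a+Vf(b),b)$ has cost $t$ on any subset of $[n]^2$ that it maps into $[n]^2$. The same holds with the axes exchanged.*

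*Proof.* Put $h:=n/V$. Write $a=Va'+u$ and $b=hv+b'$, with $u,v\in[V]$ and $a',b'\in[h]$. Then

$$\sigma^t(a,b)=(h\bar v+a',\ Vb'+\bar u),$$

where a bar reverses the order of $t$ digits. The shear replaces $a'$ by $a'+f(b)\in[h]$ and changes nothing else. In particular, $|f(b)|<h$ on occupied rows. Define

$$g(b'):=\sum_{v\in[V]}\ \sum_{0\le j<b'}|f(hv+j+1)-f(hv+j)|\ \le\ n.$$

Apply $\sigma^t$ and respace to $(4h\bar v+a',\ Vb'+\bar u+g(b'))$. Now add $f(b)$ to the first coordinate. This single step satisfies Lemma 5(c):

- If two robots have different $v$, then $|\Delta p|\ge3h+1$ and $|\Delta f|<2h$.
- If they have the same $v$ and different $b'$, then $|\Delta p|\ge|\Delta g|+1$ and $|\Delta f|\le|\Delta g|$.
- If they have the same $v$ and $b'$, then $\Delta f=0$.

Undo the respacing and apply $\sigma^{-t}$. The last claim holds because exchanging the axes throughout a chain preserves (1). ∎

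**Lemma 10 (Parallel addition without carries).** *Let $M=B^t$ with $t\ge1$, and let $m=\lfloor\ell/t\rfloor$. Let $a_k,b_k$ denote the base-$M$ digits of weight $M^k$. Let $I\subseteq\{11,\dots,m-5\}$ be a nonempty arithmetic progression of difference $4$ with $|I|\le M$. For every $o\in\{-1,0,1\}$ and $\chi:[M]\to[M]$, the simultaneous update*

$$a_k\leftarrow\bigl(a_k+\chi(b_{k+o})\bigr)\bmod M\qquad(k\in I)$$

*has cost $t$. The same holds with the axes exchanged.*

*Proof. Step 1 (Padding).* For each $k\in I$, the digits $k,\dots,k+3$ of $a$ form an *$a$-word*. The digits $k+o,\dots,k+o+3$ of $b$ form a *$b$-word*. Write these words as

$$u+M\alpha+M^3\gamma\qquad\text{and}\qquad v+M\beta'+M^2\beta'',$$

with $u,v,\gamma,\beta'\in[M]$ and $\alpha,\beta''\in[M^2]$. Put $\beta:=\beta'+(M+1)\beta''$. Replace the words by

$$u+M(\alpha+1)+M(M^2+M+1)\gamma\qquad\text{and}\qquad v+M(\beta+M^2).$$

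Enlarge their radices from $M^4$ to $W:=M^2(M^2+M+1)$ and $W':=M^4+2M^3$, respectively, and keep all other digits.

This recoding is increasing in each coordinate, so it is a respacing. Both radices are at most $M^4(1+2/M)$, and $(1+2/M)^{|I|}<8$. The new coordinates therefore lie in $[n']$, where $n':=B^3n$. The padded words can store any

$$-1\le\alpha<M^2+M,\qquad-M^2\le\beta<M^3+M^2.\tag{2}$$

*Step 2 (Cancelling the carry).* Write $u+\chi(v)=u^*+M\kappa$, with $u^*\in[M]$ and $\kappa\in\{0,1\}$. Let $\mathtt U,\mathtt A,\mathtt B$ be the registers that initially hold $u,\alpha,\beta$. Apply the following operations to all pairs of words in parallel.

| Line | Operation | $\mathtt U$ | $\mathtt A$ | $\mathtt B$ |
|---|---|---|---|---|
| 1 | add $\mathtt B\bmod(M+1)$ to $\mathtt A$ | $u$ | $\alpha+\beta'$ | $\beta$ |
| 2 | subtract $\mathtt A$ from $\mathtt B$ | $u$ | $\alpha+\beta'$ | $\beta-\alpha-\beta'$ |
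| 3 | add $\chi(v)$ to the $a$-word | $u^*$ | $\alpha+\beta'+\kappa$ | $\beta-\alpha-\beta'$ |
| 4 | add $\mathtt A$ to $\mathtt B$ | $u^*$ | $\alpha+\beta'+\kappa$ | $\beta+\kappa$ |
| 5 | subtract $\mathtt B\bmod(M+1)$ from $\mathtt A$ | $u^*$ | $\alpha$ | $\beta+\kappa$ |
| 6 | subtract $\mathtt A$ from $\mathtt B$ | $u^*$ | $\alpha$ | $\beta+\kappa-\alpha$ |
| 7 | subtract $\chi(v)$ from the $a$-word | $u$ | $\alpha-\kappa$ | $\beta+\kappa-\alpha$ |
| 8 | add $\mathtt A$ to $\mathtt B$ | $u$ | $\alpha-\kappa$ | $\beta$ |
| 9 | add $\chi(v)$ to the $a$-word | $u^*$ | $\alpha$ | $\beta$ |

Line 5 uses $(\beta+\kappa)\bmod(M+1)=\beta'+\kappa$. Since $\beta'\le\beta\le M^3+M^2-2$, every entry obeys (2). Thus neither $\mathtt A$ nor $\mathtt B$ overflows, and all robots stay in $[n']^2$. Undoing the padding gives the required update.

*Step 3 (Each line is a shear).* Let $k_0:=\min I$. For $0\le j<|I|$, the $j$th padded words have weights $\omega_j:=M^{k_0}W^j$ and $\omega'_j:=M^{k_0+o}W'^j$. Both are multiples of $M^{10}$, and each is at most $8M$ times the other.

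A line that changes $a$ adds

$$\sum_j\omega_j\,\phi\bigl(\lfloor b/\omega'_j\rfloor\bmod W'\bigr)$$

for an integer-valued $\phi$ with $|\phi|\le M^4$. As $b$ runs through $[n']$, the $j$th term changes at most $n'/\omega'_j$ times. The total variation is therefore at most

$$\sum_j\frac{n'}{\omega'_j}\cdot2M^4\omega_j\le16M^6n'\le M^{10}n'.$$

A line that changes $b$ obeys the same estimate, because $M|\mathtt A|\le M^4$. Lemma 9 with $n'$ and $V=M^{10}$ realizes each line in $O(t)$ steps. ∎

### A.3 Proofs of the main results

Every chain in the first two proofs has width at most $B^{C_0}n$ for one absolute constant $C_0$. Set $R_0:=2^{C_0}$ and $B:=\lfloor R^{1/C_0}\rfloor$. The chains then fit in the room, and $\log B\ge\log R/(2C_0)$.

*Proof of Theorem 2(i).* A square of side $2/3$ contains at most one robot, so $N\le(3n/2+1)^2\le4n^2$. Let $n_1=B^\ell$ be the least power of $B$ with $n_1\ge2n$, and fix $N$ points of $[n_1]^2$.

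Assign these points to the robots as a configuration $\hat p$ that maximizes $\sum_r\langle p_r,\hat p_r\rangle$. Exchanging two assignments cannot increase the sum, so $\langle\Delta p,\Delta\hat p\rangle\ge0$. Define $\hat q$ in the same way. Lemma 7 joins $p$ to $\hat p$ and $\hat q$ to $q$ in $O(\ell)$ steps. It remains to realize a permutation of $[n_1]^2$.

The rearrangeability theorem (Beneš, 1965) states that every permutation of $[B]^k$ is a product of $2k-1$ permutations that change only coordinate $1,2,\dots,k,\dots,2,1$, respectively. Take $k=2\ell$. Number the digits in the order in which $\sigma^0,\sigma^1,\dots$ bring them to the lowest position of $a$.

A factor that changes digit $j+1$ then equals $\sigma^{-j}\pi\sigma^j$, with $\pi$ as in Lemma 8(a). Between consecutive factors, the shifts cancel except for one $\sigma^{\pm1}$. The product takes $O(\ell)=O(1+\log n/\log R)$ steps. ∎

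*Proof of Theorem 3(i).* Let $n_1=B^\ell$ be the least power of $B$ with $n_1\ge n$. Up to translation, the mirror is $a\mapsto n_1-1-a$. This map *complements* every digit of $a$, replacing $u$ by $B-1-u$. Put

$$\ell':=\min\{\ell,\ 1+\lceil\log_B(1/\epsilon)\rceil\}.$$

It suffices to complement the highest $\ell'$ digits of $a$ and preserve $b$. Whatever happens to the lower digits, the error is then at most $B^{\ell-\ell'}-1<\epsilon n$. For $\epsilon=1/n$, we have $\ell'=\ell$ and the error is zero.

Let $t$ be the least positive integer with $M:=B^t\ge\ell'$. Then $t=O(1+\log\log(1/\epsilon)/\log R)$. We construct a chain of $O(t)$ steps.

*Digits near the ends.* Any subset of the lowest $j$ base-$B$ digits of $a$ can be complemented at cost $j$. Bring them in turn to the lowest position with $\sigma$, apply Lemma 8(a), and finally shift back. The highest $j$ digits are handled by $\sigma^{-1}$ and Lemma 8(b). This settles the case $\ell'\le20t$, so assume $\ell'>20t$. Then $m:=\lfloor\ell/t\rfloor\ge20$.

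*Digits in the middle.* Modulo $M$, the three updates

$$u\leftarrow u+v,\qquad v\leftarrow v-1-u,\qquad u\leftarrow u+v+1$$

send $(u,v)$ to $(v,-1-u)$. Performing them twice complements both $u$ and $v$.

Let $E$ be the set of even $k$ with $\max\{12,m-\ell'-1\}\le k\le m-6$. Then $|E|\le M$. Split $E$ into its two residue classes modulo $4$. For each class, use Lemma 10 six times to complement all pairs $(a_k,b_k)$. Use it six more times to complement all pairs $(a_{k+1},b_k)$. Each $b_k$ with $k\in E$ is complemented twice, so $b$ is unchanged.

These $24$ applications complement a contiguous range of base-$M$ digits of $a$. The range includes every $k$ with $\max\{12,m-\ell'\}\le k\le m-6$. We have $t(m-\ell')\le\ell-\ell'$ and $\ell-(m-5)t<6t$. Hence every required base-$B$ digit not yet complemented is among the lowest $12t$ or the highest $6t$. Treat these as above. ∎

*Proof of Proposition 1.* The first claim is Lemma 6. Let $Q$ be rotation by $60^\circ$. For the grid $p$, the sequence $p\to2Qp\to2Q^2p\to-2p\to-p$ satisfies (1) and has width at most $2\sqrt2\,n<3n$.

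Conversely, consider two adjacent robots. They end at distance one, so (1) forces $\Delta y_{K-1}$ to point along $\Delta y_K=-\Delta y_0$. Each step turns their difference by less than $90^\circ$. Hence $K-1\ge3$. ∎

*Proof of Corollary 4.* The lower bounds follow from Appendix B with $\max\{R,2\}$ in place of $R$. For odd $n$, unshuffle the subgrid $[n-1]^2$. For the upper bounds, assume $R\le2$ and $n$ large, and put

$$g:=\lfloor(R-1)n/2\rfloor,\qquad h:=\lfloor g/(4R_0)\rfloor.$$

*Working on one rectangle.* Let $X$ be a subrectangle with at most $h$ rows and $h$ columns. One respacing opens a gap $g$ on each side of $X$, within total width $Rn$. By Theorems 2(i) and 3(i), we can permute $X$ in $O(\log n)$ steps or mirror it in $O(\log\log n)$ steps. These chains fit in a square of side $g/4$ containing $X$.

A robot of $X$ moves at most $g/2$ per step and stays at least $3g/4$ from the robots outside $X$. Lemma 5(c) therefore applies to these pairs. Afterwards, close the gaps.

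*Reducing to rectangles.* Partition $[n]$ into $O_R(1)$ intervals with lengths between $h/4$ and $h/2$, and call their products blocks. Two adjacent blocks form an admissible rectangle.

Every permutation is a product of two involutions. Group the transpositions of an involution by the blocks they connect. Split each group into at most four batches, each no larger than the smallest block. A batch within one block is a single rectangle permutation. For another batch, carry its robots from the first block along a shortest path of blocks until they are next to the second. Exchange them with their partners and undo the carrying. In total this uses $O_R(1)$ rectangle permutations.

For the mirror, exchange two horizontally adjacent blocks rigidly by mirroring their union and then each block. Reverse every row of blocks by $O_R(1)$ such exchanges, and finally mirror each block. ∎

## Appendix B: Lower bounds

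### B.1 What short chains cannot achieve

Let $n\ge4$ and $R\ge2$. Let $y_0\to\dots\to y_K$ be a chain that starts at the grid and stays in $[0,D]^2$, where $D=Rn$.

**Theorem 2(ii) (Lower bound).** *If $n$ is even and $K\le c\log n/\log R$, the average final distance of the robots to their unshuffle goals is at least $n/16$.*

**Theorem 3(ii) (Lower bound).** *Let $1/n\le\epsilon\le1/4$. If every robot ends within $\epsilon n$ of its mirror goal, then $K\ge c\log\log(1/\epsilon)/\log R$.*

**Idea of the proof.** We extend each step from the robots to the plane. An area estimate shows that the extension has moderate distortion near most robots. Quantitative differentiation shows that it is nearly linear at most scales. The first fact rules out the unshuffle, and the two together rule out the mirror.

### B.2 Auxiliary lemmas

Fix one step $p\to y$ of the chain. Following Minty, put $z_r:=y_r+p_r$ and $w_r:=y_r-p_r$. By (1),

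$$|\Delta z|^2-|\Delta w|^2=4\langle\Delta p,\Delta y\rangle>0.$$

Thus the finite map $z_r\mapsto w_r$ has Lipschitz constant below one. Extend it to the plane with the same constant by Kirszbraun's theorem, and compose with the projection onto $[-D,D]^2$. This gives a strict contraction $w:\mathbb R^2\to[-D,D]^2$ with $w(z_r)=w_r$. Define

$$P(z):=\tfrac12(z-w(z)),\qquad Y(z):=\tfrac12(z+w(z)).$$

Both maps are $1$-Lipschitz, and both are homeomorphisms of the plane by the contraction principle. Moreover, $P(z_r)=p_r$ and $Y(z_r)=y_r$. In particular, the points $z_r\in[0,2D]^2$ are at least one apart.

The *stretch* $\lambda_r$ is the least number such that, for every $z\in\mathbb R^2$,

$$|z-z_r|\le\lambda_r\max\{1,|P(z)-p_r|\},\qquad|z-z_r|\le\lambda_r\max\{1,|Y(z)-y_r|\}.\tag{3}$$

It is finite because $w$ is bounded, and $\lambda_r\ge1$.

**Lemma 11 (Few robots are stretched).** *There is an absolute $C_1\ge1$ such that $\#\{r:\lambda_r>\lambda\}\le C_1D^2/\lambda$ for every $\lambda\ge1$.*

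*Proof.* Since $N\le D^2$, we may assume $\lambda\ge5$. We count the robots for which the first inequality of (3) fails with $\lambda$ in place of $\lambda_r$. The second is treated identically.

For each such $r$, choose $z$ with $|z-z_r|>\lambda\rho_r$, where $\rho_r:=\max\{1,|P(z)-p_r|\}$. The identity $z=2P(z)+w(z)$ gives $|z-z_r|\le2\rho_r+3D$. Hence $\rho_r\le D$.

Write $\mathbb B$ for closed balls. The set $P^{-1}(\mathbb B(p_r,\rho_r))$ is connected and contains $z_r$ and $z$. It meets every line that crosses the segment $[z_r,z]$ perpendicularly. Its $\rho_r$-neighborhood meets each such line in length at least $2\rho_r$. This neighborhood lies in $P^{-1}(\mathbb B(p_r,2\rho_r))$, so

$$\operatorname{area}P^{-1}(\mathbb B(p_r,2\rho_r))\ge2\lambda\rho_r^2.$$

By the Vitali covering lemma, choose disjoint balls among the $\mathbb B(p_r,2\rho_r)$ whose triples cover all the robots being counted. Their preimages are disjoint and lie in $[-5D,7D]^2$. Therefore $\sum\rho_r^2\le72D^2/\lambda$ over the chosen balls.

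A ball of radius $6\rho_r$ contains at most $(12\rho_r+1)^2\le169\rho_r^2$ robots. Summing proves the claim. ∎

Let $\lambda_{i,r}$ be the stretch of robot $r$ at step $i$. Put $\Lambda:=(eC_1R^2)^{2K}$, and call $r$ *good* if $\prod_{i=1}^K\lambda_{i,r}\le\Lambda$.

**Lemma 12 (Good robots).** *At least $N/2$ robots are good. If $r$ is good and $r'\ne r$, then $\Delta_i:=y_{i,r'}-y_{i,r}$ satisfies*

$$|\Delta_i|\le|\Delta_{i-1}+\Delta_i|\le\Lambda|\Delta_0|\qquad(1\le i\le K).\tag{4}$$

*Proof.* Since $D^2=R^2N$, Lemma 11 gives

$$\frac1N\sum_r\ln\lambda_{i,r}\le\int_0^\infty\min\{1,C_1R^2e^{-s}\}\,ds=\ln(eC_1R^2).$$

Sum over $i$ and apply Markov's inequality to obtain the first claim.

At step $i$, we have $z_{r'}-z_r=\Delta_{i-1}+\Delta_i$. Since $Y$ is $1$-Lipschitz and $|\Delta_{i-1}|\ge1$, (3) gives

$$|\Delta_i|\le|\Delta_{i-1}+\Delta_i|\le\lambda_{i,r}|\Delta_{i-1}|.$$

Iterating proves (4). ∎

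For $0<\eta\le1$, call a step *$\eta$-flat at $(r,\rho)$* if some matrix $A$ satisfies

$$|w(z_r+\zeta)-w(z_r)-A\zeta|\le\eta\rho\qquad\text{for all }|\zeta|\le\rho.\tag{5}$$

We use the following case of the theorem of Dorronsoro (1985). For a compactly supported Lipschitz map $f:\mathbb R^2\to\mathbb R^2$, put

$$\Omega(z,\rho):=\rho^{-4}\min_{\mathsf a\text{ affine}}\int_{\mathbb B(z,\rho)}|f-\mathsf a|^2.$$

Then

$$\int_{\mathbb R^2}\int_0^\infty\Omega(z,\rho)\,\frac{d\rho}\rho\,dz\le C\int_{\mathbb R^2}|\nabla f|^2.\tag{6}$$

**Lemma 13 (Most scales are flat).** *For each step, there are at most $C\eta^{-4}D^2$ pairs $(r,\rho)$, with $\rho\in[1,D]$ a power of two, at which the step is not $\eta$-flat.*

*Proof.* Multiply $w$ by a $(1/D)$-Lipschitz cutoff that equals one on $[-D,3D]^2$ and vanishes outside $[-2D,4D]^2$. The product $f$ satisfies $\int|\nabla f|^2\le CD^2$. It agrees with $w$ on every $\mathbb B(z_r,\rho)$ with $\rho\le D$.

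Suppose the step is not $\eta$-flat at $(r,\rho)$. Let $\mathsf a$ be the minimizer in $\Omega(z_r,\rho)$. Then $\mathsf a-w(z_r)$ is the orthogonal projection of $w-w(z_r)$ onto the affine maps in $L^2(\mathbb B(z_r,\rho))$. Its $L^2$ norm is thus at most $C\rho^2$, so its linear part has norm at most $C$.

Somewhere in the ball, $|w-\mathsf a|>\eta\rho/2$, since otherwise this linear part would satisfy (5). The map $w-\mathsf a$ is $C$-Lipschitz. Hence $|w-\mathsf a|\ge\eta\rho/4$ on a subset of the ball of area at least $c\eta^2\rho^2$. This gives $\Omega(z_r,\rho)\ge c\eta^4$.

If $|z-z_r|<1/2$ and $2\rho<\rho'<4\rho$, then $\mathbb B(z,\rho')\supseteq\mathbb B(z_r,\rho)$, so $\Omega(z,\rho')\ge4^{-4}\Omega(z_r,\rho)$. These sets of $(z,\rho')$ are disjoint for distinct pairs $(r,\rho)$. Each contributes at least $c\eta^4$ to the left side of (6). ∎

**Lemma 14 (Flat chains preserve orientation).** *Let $r$ be good, let $\eta<1/\Lambda$, and let $\rho>\Lambda$. Suppose that all $K$ steps are $\eta$-flat at $(r,\rho)$. Then there is a matrix $T$ with $\det T>0$ such that*

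$$|\Delta_K-T\Delta_0|\le3^K\Lambda\eta\rho$$

*for every $r'\ne r$ with $|\Delta_0|\le\rho/\Lambda$.*

*Proof.* Fix a step $i$, write $\lambda_i:=\lambda_{i,r}\le\Lambda$, and take $A$ from (5). Since $w$ is $1$-Lipschitz, $\|A\|\le1+\eta$. Put $\mathsf P:=(I-A)/2$ and $\mathsf Y:=(I+A)/2$.

Let $|\zeta|=\rho$. Since $\rho>\lambda_i$, (3) gives $|P(z_r+\zeta)-P(z_r)|\ge\rho/\lambda_i$. By (5),

$$|\mathsf P\zeta|\ge\rho/\lambda_i-\eta\rho/2\ge\rho/(2\lambda_i).$$

Thus $\|\mathsf P^{-1}\|\le2\lambda_i$, and every eigenvalue of $\mathsf P$ has modulus greater than $\eta/2$. Every real eigenvalue is also at least $(1-\|A\|)/2\ge-\eta/2$. So all real eigenvalues are positive, and $\det\mathsf P>0$. The same argument gives $\det\mathsf Y>0$.

Therefore $T_i:=\mathsf Y\mathsf P^{-1}$ has positive determinant and norm at most $3\lambda_i$.

Now put $\zeta:=\Delta_{i-1}+\Delta_i$. By (4), $|\zeta|\le\rho$. Then (5) gives $|\Delta_{i-1}-\mathsf P\zeta|\le\eta\rho/2$ and $|\Delta_i-\mathsf Y\zeta|\le\eta\rho/2$. Hence

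$$|\Delta_i-T_i\Delta_{i-1}|\le(1+3\lambda_i)\eta\rho/2\le2\lambda_i\eta\rho.$$

With $T:=T_K\cdots T_1$, we obtain

$$|\Delta_K-T\Delta_0|\le\sum_{i=1}^K2\lambda_i\eta\rho\prod_{j>i}3\lambda_j\le3^K\Lambda\eta\rho.\qquad∎$$

### B.3 Proofs of the main results

*Proof of Theorem 2(ii).* Since $R\ge2$ and $K\ge1$, we have $4\Lambda\le R^{CK}$. For small enough $c$, the hypothesis gives $\Lambda\le n/4$.

Pair the robots that start at $(2j,b)$ and $(2j+1,b)$. Their goals are $n/2$ apart. At least $N/4$ pairs contain a good robot. By (4), the two robots of such a pair end at most $n/4$ apart, so their goal errors sum to at least $n/4$. The total error is at least $Nn/16$. ∎

*Proof of Theorem 3(ii).* Set $\eta:=(8\cdot3^K\Lambda^2)^{-1}$. Fix a good robot $r$ and a power of two $\rho\in[16\Lambda\epsilon n,\ n/2]$. We claim that some step is not $\eta$-flat at $(r,\rho)$.

Suppose otherwise. Since $\epsilon n\ge1$, Lemma 14 applies and gives a matrix $T$. Put $\tau:=\lfloor\rho/\Lambda\rfloor$, so that

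$$8\epsilon n\le\rho/(2\Lambda)\le\tau\le n/2.$$

For each $j\in\{1,2\}$, the grid contains a robot $r'$ with $\Delta_0=\tau e_j$ or $\Delta_0=-\tau e_j$. For this robot, Lemma 14 gives $|\Delta_K-T\Delta_0|\le\tau/4$.

Let $S:=\operatorname{diag}(-1,1)$. Both robots end near their mirror goals, so $|\Delta_K-S\Delta_0|\le2\epsilon n\le\tau/4$. Thus $|(T-S)e_j|\le1/2$ for both $j$, and $\|T-S\|<1$. Every matrix on the segment from $S$ to $T$ is then invertible. This contradicts $\det S<0<\det T$ and proves the claim.

There are at least $N/2$ good robots and at least $\log(1/\epsilon)-\log\Lambda-6$ admissible radii. Summing Lemma 13 over the steps gives

$$\frac N2\bigl(\log(1/\epsilon)-\log\Lambda-6\bigr)\le CK\eta^{-4}R^2N.$$

Both $\Lambda$ and $1/\eta$ are at most $R^{CK}$. Hence $\log(1/\epsilon)\le R^{CK}$ for a larger absolute $C$, and taking logarithms proves the theorem. ∎
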